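# A Short Proof of the Boundary Formula for Maximal Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract** Hantoute and Nguyen proved that, for a maximal monotone operator on a real Hilbert space, the boundary of the value at a point is the outer limit of the values at the other nearby points, and also the outer limit of their boundaries. We give a short topological proof. It uses only that the values are translates of the fibres of the resolvent, which is continuous by Minty's theorem, and that segments are connected. The same argument applies to m-accretive operators on Banach spaces and to proximal normal cones of uniformly prox-regular closed sets in Hilbert spaces.

**Keywords** Maximal monotone operators · Resolvent · Boundary points · Prox-regular sets

**Mathematics Subject Classification** 47H05 · 47H06 · 49J52

## 1 Introduction

For a convex function $\varphi:\mathbb R^n\to\mathbb R$, Cánovas, Hantoute, Parra and Toledo [2, Theorem 3.1] showed that the subgradients at points near $x$, other than $x$ itself, accumulate exactly on the boundary of $\partial\varphi(x)$:

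$$\operatorname{bd}(\partial\varphi(x))=\operatorname*{Limsup}_{y\to_{\neq}x}\partial\varphi(y).$$

They used this identity to compute calmness moduli in linear semi-infinite optimization. Hantoute and Nguyen [5, Theorem 3.1] then proved that every maximal monotone operator $A$ on a real Hilbert space $H$ satisfies, at every $x\in H$,

$$\operatorname{bd}(Ax)=\operatorname*{Limsup}_{y\to_{\neq}x}\operatorname{bd}(Ay)=\operatorname*{Limsup}_{y\to_{\neq}x}Ay. \tag{1.1}$$

Our purpose is to give a simpler proof of (1.1) in this full generality.

The proof in [5] approximates a boundary point of $Ax$ by support points. For each of them it solves a differential inclusion $\dot z\in v-Az$ and uses the right-continuity of the right derivative of the solution [1]. A diagonal argument then gives one inclusion, and a separate monotonicity estimate gives the converse.

The closest later work that we know is by Nguyen and Khanh [7, Theorem 3.1 and Corollary 3.1]. They obtain the equality of the first and last sets in (1.1), for $x\in\operatorname{dom}A$, in uniformly convex Banach spaces with uniformly convex duals. They simplify the argument of [5] by replacing the differential inclusion with resolvents and Yosida approximations. Their proof still needs the density of support points, a limit formula for the faces of $Ax$, and the strong convergence of the Yosida approximations to the element of minimal norm. Related representations for operators of type (D) are given in [10].

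In Hilbert spaces all these steps can be omitted. We use Minty's parametrization of the graph [6], in the form

$$x+Ax=J^{-1}(x),\qquad J:=(I+A)^{-1}.$$

A point of a fibre of a continuous map lies on the boundary of that fibre exactly when it is a limit of points of other fibres. This gives the equality of the first and last sets in (1.1). The middle set is reached by joining two fibres with a segment. The argument uses a single resolvent, contains no estimate, and does not need the convexity of $Ax$.

The only input is Minty's theorem, which also underlies the evolution theory used in [5] and the Yosida approximations used in [7]. We include a known short proof of it, so that (1.1) is derived here from the definition of maximality.

Sect. 2 fixes the notation and recalls Minty's theorem. In Sect. 3 we prove (1.1) (Theorem 3.1) and deduce the formula of [5] that recovers $Ax$ from nearby values when $\operatorname{bd}(Ax)\neq\emptyset$ (Theorem 3.2). Sect. 4 applies the same proof to uniformly prox-regular closed sets (Theorem 4.1).

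## 2 Notation and Preliminary Results

Throughout, $H$ is a real Hilbert space, and limits, closures and boundaries refer to the norm topology. For $S\subset H$, we write $\operatorname{co}_2S$ for the union of the segments with both endpoints in $S$. For $x\in S$ we set

$$\mathrm N_S(x):=\{\nu\in H:\langle\nu,a-x\rangle\le0\ \text{ for all }a\in S\}.$$

Since segments are connected, *a segment with one endpoint in $S$ and the other outside $S$ meets $\operatorname{bd}(S)$.*

The notation $y_n\to_{\neq}x$ means that $y_n\to x$ and $y_n\ne x$ for all $n$. For $F:H\rightrightarrows H$ we set

$$\operatorname*{Limsup}_{y\to_{\neq}x}F(y):=\{x^*\in H:\ \exists\,y_n\to_{\neq}x,\ \exists\,y_n^*\in F(y_n)\text{ with }y_n^*\to x^*\}.$$

An operator $A:H\rightrightarrows H$, with domain $\operatorname{dom}A$ and graph $\operatorname{Gr}A$, is *maximal monotone* when, for all $x,x^*\in H$,

$$x^*\in Ax\iff\langle x^*-a^*,x-a\rangle\ge0\ \text{ for all }(a,a^*)\in\operatorname{Gr}A. \tag{2.1}$$

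The direct implication is monotonicity, and the converse is maximality. In particular, $\operatorname{Gr}A\ne\emptyset$.

The next lemma is classical. The proof of existence is that of Simons and Zălinescu [9], based on the function introduced by Fitzpatrick [4].

**Lemma 2.1** (Minty [6]) *Let $A:H\rightrightarrows H$ be maximal monotone. There is a nonexpansive map $J:H\to H$ such that, for all $y,y^*\in H$,*

$$y^*\in Ay\iff J(y+y^*)=y. \tag{2.2}$$

*Proof* If $z-y\in Ay$ and $z'-y'\in Ay'$, monotonicity gives $\|y-y'\|^2\le\langle z-z',y-y'\rangle$, so $\|y-y'\|\le\|z-z'\|$. It therefore suffices to find, for each $z$, some $y$ with $z-y\in Ay$, and to set $J(z):=y$. Replacing $A$ by $A-z$, we may take $z=0$. Define

$$\Phi(u,u^*):=\sup_{(a,a^*)\in\operatorname{Gr}A}\{\langle u,a^*\rangle+\langle a,u^*\rangle-\langle a,a^*\rangle\}=\langle u,u^*\rangle-\inf_{(a,a^*)\in\operatorname{Gr}A}\langle u^*-a^*,u-a\rangle .$$

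By (2.1), $\Phi(u,u^*)\ge\langle u,u^*\rangle$, with equality on $\operatorname{Gr}A$. As $\Phi$ is a proper supremum of continuous affine functions, $\Phi+\frac12\|\cdot\|^2$ is coercive and weakly lower semicontinuous on $H\times H$. Let $(p,p^*)$ be a minimizer. The optimality condition along the segment from $(p,p^*)$ to any $(a,a^*)\in\operatorname{Gr}A$ gives

$$\langle a,a^*\rangle+\langle p,a-p\rangle+\langle p^*,a^*-p^*\rangle\ \ge\ \Phi(p,p^*)\ \ge\ \langle p,p^*\rangle,$$

and hence

$$\langle a^*+p,\ a+p^*\rangle\ge\|p+p^*\|^2\quad\text{for all }(a,a^*)\in\operatorname{Gr}A.$$

By (2.1), $(-p^*,-p)\in\operatorname{Gr}A$. Taking this pair as $(a,a^*)$ yields $p^*=-p$, so $-p\in Ap$. □

## 3 Boundary of the Values of Maximal Monotone Operators

**Theorem 3.1** *Let $A:H\rightrightarrows H$ be maximal monotone. For every $x\in H$,*

$$\operatorname{bd}(Ax)=\operatorname*{Limsup}_{y\to_{\neq}x}\operatorname{bd}(Ay)=\operatorname*{Limsup}_{y\to_{\neq}x}Ay.$$

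*Proof* By (2.2) and the continuity of $J$, the values of $A$ are closed. Hence the second set is contained in the third.

*The third set is contained in the first.* Let $y_n\to_{\neq}x$, $y_n^*\in Ay_n$ and $y_n^*\to x^*$. Put $v_n:=y_n+y_n^*-x$, so that $v_n\to x^*$ and $J(x+v_n)=y_n$. Since $y_n\neq x$, we have $v_n\notin Ax$. In the limit, $J(x+x^*)=x$, that is, $x^*\in Ax$. Thus $x^*\in\operatorname{bd}(Ax)$.

*The first set is contained in the second.* Let $x^*\in\operatorname{bd}(Ax)\subset Ax$. Choose $v_n\notin Ax$ with $v_n\to x^*$, and put $y_n:=J(x+v_n)$. Then $y_n\neq x$ and $y_n\to J(x+x^*)=x$. Since $J(x+v_n)=y_n$ and $J(x+x^*)\ne y_n$, (2.2) gives

$$x+v_n-y_n\in Ay_n,\qquad x+x^*-y_n\notin Ay_n .$$

The segment joining these two vectors contains a point $y_n^*\in\operatorname{bd}(Ay_n)$. Both endpoints tend to $x^*$, so $y_n^*\to x^*$. □

No separate treatment is needed when $Ax=\emptyset$ or $Ax=H$. Moreover, the proof uses neither the inner product nor monotonicity, except through (2.2). It therefore also proves the following statement.

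**Corollary 3.1** *Let $X$ be a real normed space and let $A:X\rightrightarrows X$ be such that $(I+A)^{-1}$ is single-valued, defined on all of $X$, and continuous. Then (1.1) holds at every $x\in X$. In particular, it holds for every m-accretive operator on a real Banach space.*

The last assertion follows because, by the definition of m-accretivity, $(I+A)^{-1}$ is everywhere defined and nonexpansive.

For completeness we deduce the representation of the whole value [5, Theorem 3.3]. The half-line argument below is the one used in [5].

**Theorem 3.2** *Let $A:H\rightrightarrows H$ be maximal monotone and let $x\in H$ satisfy $\operatorname{bd}(Ax)\ne\emptyset$. Then*

$$Ax=\mathrm N_{\operatorname{cl}(\operatorname{dom}A)}(x)+\operatorname{co}_2\Big\{\operatorname*{Limsup}_{y\to_{\neq}x}Ay\Big\}.$$

*Proof* Write $K$ for the normal cone in the statement. By Theorem 3.1, the set in braces is $\operatorname{bd}(Ax)$. By (2.1), $Ax$ is closed and convex and $Ax+K\subset Ax$. This proves the inclusion "$\supset$".

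Conversely, take $x^*\in Ax$ and $b\in\operatorname{bd}(Ax)$, and put $\nu:=x^*-b$. If the half-line $x^*+\mathbb R_+\nu$ leaves $Ax$, it contains some $c\in\operatorname{bd}(Ax)$. Then $x^*\in[b,c]$, which suffices because $0\in K$. Otherwise,

$$\langle x^*+t\nu-a^*,x-a\rangle\ge0\quad\text{for all }t\ge0\text{ and }(a,a^*)\in\operatorname{Gr}A.$$

Dividing by $t$ and letting $t\to+\infty$ gives $\nu\in K$, so $x^*=\nu+b\in K+\operatorname{bd}(Ax)$. □

## 4 Prox-Regular Sets

The proof of Theorem 3.1 needs (2.2) only near the pair $(x,x^*)$. This allows us to treat the boundary formula for normal cones in [5, Theorem 4.1], which was obtained there from the theory of differential inclusions with prox-regular sets.

Let $C\subset H$ be closed and nonempty, with distance function $d_C$ and metric projection $P_C$. For $y\in C$, the *proximal normal cone* $\mathrm N^P_C(y)$ consists of the vectors $y^*$ for which there is $m>0$ with

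$$\langle y^*,c-y\rangle\le m\|c-y\|^2\quad\text{for all }c\in C.$$

We set $\mathrm N^P_C(y):=\emptyset$ for $y\notin C$. Given $r>0$, the set $C$ is *uniformly $r$-prox-regular* if $P_C(y+y^*)=y$ whenever $y^*\in \mathrm N_C^P(y)$ and $\|y^*\|<r$.

In place of Lemma 2.1 we use the following known fact (see [3] and [8, Sect. 4]): *if $C$ is uniformly $r$-prox-regular, then $P_C$ is single-valued, everywhere defined and continuous on $\{z\in H:d_C(z)<r\}$.*

**Theorem 4.1** *Let $C\subset H$ be closed and uniformly $r$-prox-regular for some $r>0$. For every $x\in C$,*

$$\operatorname{bd}(\mathrm N^P_C(x))=\operatorname*{Limsup}_{y\to_{\neq}x}\operatorname{bd}(\mathrm N^P_C(y))=\operatorname*{Limsup}_{y\to_{\neq}x}\mathrm N^P_C(y).$$

*Proof* For $y\in C$ and $\|y^*\|<r$ we have $d_C(y+y^*)<r$ and

$$y^*\in\mathrm N^P_C(y)\iff P_C(y+y^*)=y. \tag{4.1}$$

The direct implication is the definition. For the converse, expanding $\|y^*\|^2\le\|y+y^*-c\|^2$ gives $\langle y^*,c-y\rangle\le\frac12\|c-y\|^2$ for all $c\in C$.

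By (4.1), the cone $\mathrm N^P_C(y)$ meets the open ball of radius $r$ about $0$ in a relatively closed set. It is therefore closed, and the second set of the statement is contained in the third.

All three sets are invariant under multiplication by positive scalars, so it suffices to check the other two inclusions for vectors $x^*$ with $\|x^*\|<r$. We apply the two steps of the proof of Theorem 3.1 with $A=\mathrm N_C^P$ and $J=P_C$. They use (2.2) only for the pairs

$$(x,x^*),\quad(x,v_n),\quad(y_n,y_n^*),\quad(y_n,\,x+v_n-y_n),\quad(y_n,\,x+x^*-y_n).$$

In each pair the first entry lies in $C$, and the second tends to $x^*$ and so has norm less than $r$ for large $n$. After finitely many terms are discarded, (4.1) thus replaces (2.2) in both steps. □

## References

1. Brézis, H.: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland, Amsterdam (1973)
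2. Cánovas, M.J., Hantoute, A., Parra, J., Toledo, F.J.: Boundary of subdifferentials and calmness moduli in linear semi-infinite optimization. Optim. Lett. **9**(3), 513–521 (2015)
3. Clarke, F.H., Stern, R.J., Wolenski, P.R.: Proximal smoothness and the lower-$C^2$ property. J. Convex Anal. **2**, 117–144 (1995)
4. Fitzpatrick, S.: Representing monotone operators by convex functions. Proc. Centre Math. Anal. Austral. Nat. Univ. **20**, 59–65 (1988)
5. Hantoute, A., Nguyen, B.T.: Boundary of maximal monotone operators values. Appl. Math. Optim. **82**, 225–243 (2020)
6. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
7. Nguyen, B.T., Khanh, P.D.: Faces and support functions for the values of maximal monotone operators. arXiv:1911.04892
8. Poliquin, R.A., Rockafellar, R.T., Thibault, L.: Local differentiability of distance functions. Trans. Amer. Math. Soc. **352**, 5231–5249 (2000)
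9. Simons, S., Zălinescu, C.: A new proof for Rockafellar's characterization of maximal monotone operators. Proc. Amer. Math. Soc. **132**, 2969–2972 (2004)
10. Tran, N.B., Nguyen, T.N., Hien, H.M.: Representation formulas for maximal monotone operators of type (D) in Banach spaces whose dual spaces are strictly convex. arXiv:2401.00293
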